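# The cost of sharing a biasing potential in importance sampling for overdamped Langevin dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling for the overdamped Langevin dynamics requires the choice of a biasing potential. This potential may be tailored to one observable, or shared by a Gaussian class spanned by $J$ observables, as proposed by Chak, Lelièvre, Stoltz and Vaes. For smooth data on the torus, we determine up to logarithmic factors the largest loss in asymptotic variance that sharing can cause when the dimension is unrestricted. With independent samples, or in dimension 1, sharing increases the mean variance by a bounded factor. In general the factor is at most $J$. Our main result is that this last bound is nearly attained. In every dimension $d\ge\exp(J^C)$, and for every smooth positive target density, we construct a class for which each biasing potential loses a factor at least $cJ/(\log J)^3$. The loss occurs in the mean, and also for all but a fraction $e^{-J}$ of the observables. Here $c$ and $C$ are universal constants.

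## 1 Introduction

### 1.1 Context

Let $\mu\propto e^{-V}$ be a probability density on $\mathbb T^d$, with $\mathbb T=\mathbb R/2\pi\mathbb Z$. The average $\mu(f)$ of an observable $f$ can be computed by choosing a biasing potential $U$, simulating

$$dX_t=-\nabla (V+U)(X_t)\,dt+\sqrt2\,dW_t,$$

and forming the reweighted average

$$\mu_U^T(f)=\frac{\int_0^T(fe^U)(X_t)\,dt}{\int_0^Te^{U}(X_t)\,dt}.$$

We write $\mu_U\propto e^{-V-U}$ for the invariant density of the dynamics. The error $\sqrt T(\mu_U^T(f)-\mu(f))$ is asymptotically normal, with a variance denoted by $\sigma_f^2[U]$. The following assumption is in force throughout.

**Assumption 1.** The state space is $\mathbb T^d$, and all potentials and observables are smooth.

Chak, Lelièvre, Stoltz and Vaes [5] study the optimal value

$$\sigma_f^*=\inf_U\sigma_f^2[U].$$

They compute it in dimension 1, and show that for nonconstant $f$ no smooth potential attains it on the torus. They also point out that a potential optimized for one observable is unlikely to serve for another. They therefore propose to minimize $\mathbb E\,\sigma_{f_u}^2[U]$ for a random observable

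$$f_u=\sum_{j=1}^Ju_jf_j,\qquad u\sim\mathcal N(0,\mathrm{id}_J).\tag{1}$$

We have absorbed their weights into the $f_j$, which we take linearly independent modulo constants. The cost of using one potential for the whole class is measured by

$$\mathcal R=\frac{\inf_U\mathbb E\,\sigma_{f_u}^2[U]}{\mathbb E\,\sigma_{f_u}^*}\ \ge 1.\tag{2}$$

The analysis in [5] follows a close parallel between independent sampling and the one-dimensional dynamics. In both settings this ratio turns out to be bounded by a universal constant. We ask how large it can be for the dynamics in higher dimension.

Optimal densities for several expectations under independent sampling are discussed in [3, 11]. For the dynamics and a single observable, the problem is an instance of the mass optimization problem of Bouchitté and Buttazzo [4]. We know of no earlier estimate of (2).

The closest results known to us concern finite graphs and metric spaces. A network whose routes are fixed in advance can cost logarithmically more than one whose routes adapt to the demand [6]. On nets of a sphere, vector-valued Lipschitz maps can have much larger variance than scalar ones [12]. Such examples do not transfer directly to our setting, because $\mu_U$ is free to occupy the space between the edges of an embedded graph. Most of our work goes into showing that, for a suitable embedding, this freedom is of little use.

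### 1.2 Our contributions

Below, $c$ and $C$ denote positive universal constants, which may change from line to line.

- We show that $\mathcal R\le2\pi$ when $d=1$, and that the corresponding ratio for independent samples is at most $\pi/2$ in any dimension (Proposition 3).
- We show that $\mathcal R\le J$ in any dimension (Proposition 4).
- For $J\ge2$, $d\ge\exp(J^C)$ and any $V$, we construct a class with $\mathcal R\ge cJ/(\log J)^3$. For this class, every potential loses such a factor on all but a fraction $e^{-J}$ of the observables (Theorem 11).

The third item is the main result. Combined with the second, it gives

$$\frac{cJ}{(\log J)^3}\le\sup_{d,\,V,\,f_1,\dots,f_J}\mathcal R\le J.$$

Several ingredients of the construction come from elsewhere. We start from a net of a sphere, as in [12]. We use covers modelled on the mod 2 homology covers of [1], and a periodic realization of a maximal abelian cover, as in [8]. The branching at every scale is inspired by Laakso's spaces [9], and the final gluing is a partition of unity argument in the spirit of [7, 10].

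**Plan of the paper.** Section 2 contains background material and the upper bounds. Section 3 proves the lower bound, and Section 4 discusses what remains open. Two auxiliary results on graphs are proved in Appendix A.

## 2 Background and upper bounds

### 2.1 Asymptotic variance

To an observable $f$ we associate $g=(f-\mu(f))\mu$, and we write $g_j$ and $g_u$ for the functions associated with $f_j$ and $f_u$. Let

$$\|g\|_*=\sup\Big\{\int\varphi g:\ \varphi\text{ is 1-Lipschitz on }\mathbb T^d\Big\}.$$

After rescaling the solution of the Poisson equation, [5, Lemma 11] states that

$$\sigma_f^2[U]=2\int|\nabla\psi|^2\,d\mu_U,\qquad\text{where }-\nabla\cdot(\mu_U\nabla\psi)=g.$$

The next lemma is the periodic version of the duality in [4]. We include its short proof.

**Lemma 2.** *For every Lipschitz function $\varphi$ and every smooth vector field $w$ with $-\nabla\cdot w=g$,*

$$2\Big(\int\varphi g\Big)^2\le\sigma_f^2[U]\int|\nabla\varphi|^2\,d\mu_U,\qquad \sigma_f^2[U]\le2\int\frac{|w|^2}{\mu_U}.\tag{3}$$

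*The infimum of $\int|w|$ over such fields is $\|g\|_*$, and $\sigma_f^*=2\|g\|_*^2$.*

*Proof.* Integration by parts gives $\int\varphi g=\int\nabla\varphi\cdot\nabla\psi\,d\mu_U$ and $\int|\nabla\psi|^2d\mu_U=\int\nabla\psi\cdot w$. The Cauchy–Schwarz inequality then yields (3). In particular $\sigma_f^*\ge2\|g\|_*^2$.

Integration by parts also gives $\int|w|\ge\|g\|_*$. Conversely, by the Hahn–Banach theorem, the functional $\nabla\varphi\mapsto\int\varphi g$ is represented by a vector measure of total variation at most $\|g\|_*$. Mollifying this measure gives a smooth field with divergence $-g_\varepsilon$, where $g_\varepsilon\to g$ smoothly. Adding $\nabla\Delta^{-1}(g_\varepsilon-g)$, which tends to zero, corrects the divergence.

Finally, every smooth positive probability density is of the form $\mu_U$. Taking $\mu_U\propto(|w|^2+\varepsilon)^{1/2}$ in (3) and letting $\varepsilon\to0$ gives $\sigma_f^*\le2(\int|w|)^2$. ∎

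### 2.2 The i.i.d. and one-dimensional settings

With independent samples from $\mu_U$, the asymptotic variance is $s_f^2[U]=\int g^2/\mu_U$, and its infimum is $s_f^*=(\int|g|)^2$; see [5, Section 2].

**Proposition 3.** *For every class (1), we have $\inf_U\mathbb E\,s_{f_u}^2[U]\le\frac\pi2\,\mathbb E\,s_{f_u}^*$. If $d=1$, then $\mathcal R\le2\pi$.*

*Proof.* Let $h:\mathbb T^d\to\mathbb R^J$ be smooth. Since $\mathbb E|u\cdot h|=\sqrt{2/\pi}\,|h|$, Jensen's inequality gives

$$\inf_U\mathbb E\int\frac{(u\cdot h)^2}{\mu_U}=\Big(\int|h|\Big)^2\le\frac\pi2\,\mathbb E\Big(\int|u\cdot h|\Big)^2.\tag{4}$$

The first claim is the case $h=(g_j)_j$.

For the second, let $h_j$ be the primitive of $-g_j$ with integral zero. By Lemma 2, $\|g_u\|_*=\min_{t\in\mathbb R}\int|u\cdot h-t|$. Since $2\pi|t|\le\int|u\cdot h-t|$, we obtain $\int|u\cdot h|\le2\|g_u\|_*$. The claim follows from (3), applied with $w=u\cdot h$, and (4). ∎

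### 2.3 The multi-dimensional setting

**Proposition 4.** *For every class (1) and every $\varepsilon>0$, there is a potential $U$ such that $\sigma_{f_u}^2[U]\le(1+\varepsilon)^2J\,\sigma_{f_u}^*$ for all $u\in\mathbb R^J$. In particular, $\mathcal R\le J$.*

*Proof.* We apply John's theorem [2] to the norm $u\mapsto\|g_u\|_*$. It provides an inner product with $\langle u,u\rangle\le\|g_u\|_*^2$, finitely many vectors $v_k$ with $\|g_{v_k}\|_*=1$, and weights $t_k>0$, such that

$$\sum_kt_k=J,\qquad u=\sum_kt_k\langle u,v_k\rangle v_k\quad\text{for all }u.$$

By Lemma 2, there are smooth fields $w_k$ with $-\nabla\cdot w_k=g_{v_k}$ and smooth positive functions $r_k\ge|w_k|$ with $\int r_k\le1+\varepsilon$. Take $\mu_U\propto r:=\sum_kt_kr_k$. The field $w=\sum_kt_k\langle u,v_k\rangle w_k$ satisfies

$$-\nabla\cdot w=g_u,\qquad|w|^2\le r\sum_kt_k\langle u,v_k\rangle^2r_k.$$

Hence (3) gives $\sigma_{f_u}^2[U]\le2(1+\varepsilon)^2J\langle u,u\rangle$, and the result follows. ∎

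## 3 A nearly optimal lower bound

In view of Lemma 2, we need two objects. The first is a linear family $g_u$ with small norms $\|g_u\|_*$. The second is a map into $\mathbb R^J$ that detects every $g_u$ and whose Jacobian has small Hilbert–Schmidt norm almost everywhere. We proceed in four steps.

- We place a cover of a net of the sphere in Euclidean space, with one block of coordinates for each dyadic scale (Section 3.1).
- We use each block to estimate a position on the cover. Disagreement between consecutive scales singles out one of only polynomially many vertices (Section 3.2).
- We interpolate between these vertices to obtain the map (Section 3.3).
- We define the $g_u$ by averaging over the fibres of the cover (Section 3.4).

### 3.1 Mathematical setting

Fix $J\ge2$ and set

$$n=\lceil\log_2\sqrt J\rceil,\qquad\ell_i=2^i\quad(0\le i\le n),\qquad R=\ell_n,\qquad D_0=16R^2,\qquad D=8D_0.$$

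Thus $\sqrt J\le R<2\sqrt J$. Graphs are simple, and their edges are viewed as intervals of length one. An arc is an injective path, whose endpoints need not be vertices.

**Lemma 5.** *There are a connected graph $G_0$ with at most $(17\sqrt J)^J$ vertices, a probability $\rho$ on its vertices, and points $p(a)\in\mathbb R^J$ indexed by its vertices, with the following properties.*

1. *$|p(a)|\le\sqrt J$, and $|p(a)-p(b)|\le1$ when $a$ and $b$ are adjacent.*
2. *Under $\rho$, the vector $p$ has mean zero and covariance $\Sigma$ with $\frac{15}{16}\mathrm{id}\le\Sigma\le\mathrm{id}$.*
3. *A real function that changes by at most $1$ along each edge has standard deviation at most $4$ under $\rho$.*

The proof is in Appendix A. We extend $p$ affinely along edges and lift it to every covering graph of $G_0$.

We also need a small family $\Theta$ of sign vectors. Take a field of characteristic 2 with at least $J$ and fewer than $2J$ elements, distinct elements $t_1,\dots,t_J$, and a nontrivial additive character. For each polynomial of degree at most 3, apply the character to its values at the $t_j$. This gives at most $16J^4$ vectors $\theta\in\{\pm1\}^J$, counted with multiplicity, whose coordinates are four-wise independent and uniform. In particular $\mathbb E_\theta(\theta\cdot y)^4\le3|y|^4$. By Hölder's inequality,

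$$\mathbb E_\theta(\theta\cdot y)^2=|y|^2,\qquad\mathbb E_\theta|\theta\cdot y|\ge\tfrac12|y|\qquad(y\in\mathbb R^J).\tag{5}$$

For $1\le i\le n$ and $\theta\in\Theta$, a *band* of type $(i,\theta)$ in a cover of $G_0$ is a set

$$\{k\ell_i<\theta\cdot p<(k+1)\ell_i\},\qquad k\in\mathbb Z.$$

Its connected components are called *pieces*. The next lemma is also proved in Appendix A.

**Lemma 6.** *There is a connected cover $G$ of $G_0$, with at most $\exp(J^C)$ vertices, such that:*

1. *$G$ has no cycle of length at most $D$;*
2. *an arc of length at most $D$ with both endpoints in one piece is contained in that piece.*

**The ambient space.** Orient the edges of $G$. Let $H_0$ have one coordinate for each edge, with the usual Euclidean norm and $\ell^1$ norm. For $1\le i\le n$, let $H_i$ have one coordinate for each pair $(\theta,\kappa)$, where $\kappa$ is a piece of type $(i,\theta)$, with norms

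$$|\xi|^2=\mathbb E_\theta\sum_\kappa\xi_{\theta,\kappa}^2,\qquad\|\xi\|_1=\mathbb E_\theta\sum_\kappa|\xi_{\theta,\kappa}|.$$

Let $H=H_0\oplus\dots\oplus H_n$ be the orthogonal sum, and write $z^{(i)}$ for the component of $z$ in $H_i$. An edge meets at most $\sqrt J+2$ pieces of each type, so $\dim H\le\exp(J^C)$.

For a walk $\gamma$ in $G$, define $\Psi(\gamma)\in H$ as follows. Its component in $H_0$ records the signed number of traversals of each edge. For $i\ge1$,

$$\Psi(\gamma)^{(i)}_{\theta,\kappa}=\int_\gamma\mathbf 1_\kappa\,d(\theta\cdot p).$$

Thus $\Psi(\gamma)$ is a linear function of $\Psi(\gamma)^{(0)}$. For a single edge $e$, each component of $\Psi(e)$ has norm at most $1$ by (5), so

$$|\Psi(e)|\le\sqrt{n+1}.\tag{6}$$

**The embedded graph.** Let $\mathcal X\subset H$ consist of the vectors $\Psi(\gamma)$, where $\gamma$ starts at a fixed vertex of $G$. Join $\Psi(\gamma)$ to $\Psi(\gamma e)$ for each edge $e$ that extends $\gamma$. The flow $\Psi(\gamma)^{(0)}$ determines the endpoint of $\gamma$. Hence $\mathcal X$ is a covering graph of $G$, and $p$ is defined on it.

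The closed walks give a discrete subgroup $\Lambda\subset H$. The fibres of $\mathcal X\to G$ are cosets of $\Lambda$, and translations by $\Lambda$ are graph automorphisms that preserve $p$.

For $x,x'\in\mathcal X$, we have

$$|x-x'|^2\le D_0\quad\Longrightarrow\quad x\text{ and }x'\text{ are at graph distance at most }D_0.\tag{7}$$

Indeed, $(x'-x)^{(0)}$ is then an integer flow supported on at most $D_0$ edges, which form a forest. Its boundary is the difference of the two vertices below $x'$ and $x$. Such a flow on a forest is zero or the unit flow along a path, and this path lifts to a path from $x$ to $x'$.

### 3.2 Estimating the position at each scale

For $z\in H$, choose a nearest point $o(z)\in\mathcal X$. The *candidates* for $z$ are the vertices within graph distance $D_0$ of $o(z)$. For $0\le i\le n$, choose a candidate $x_i(z)$ that minimizes $\|(z-x)^{(i)}\|_1$, and put

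$$q_i(z)=p(x_i(z)).$$

All choices in this subsection are made on representatives of $H/\Lambda$ and extended by translation. They need not be measurable, because they will enter only through distance functions to sets.

We first describe the geometry near a point $z$ with $\operatorname{dist}(z,\mathcal X)<R$. Write $o=o(z)$, and let $\mathcal T$ be the graph ball of radius $2D_0$ about $o$. By Lemma 6:

- $\mathcal T$ is a tree that projects injectively into $G$;
- the path $[x,x']$ in $\mathcal T$ is the unique shortest path in $\mathcal X$ between its endpoints;
- every piece meets $\mathcal T$, identified with its image in $G$, in a connected set.

If $|z'-z|\le R$, then $|o(z')-z'|\le2R$, so $|o(z')-o|\le4R$. By (7), the candidates for $z'$ therefore form a subtree of $\mathcal T$ containing $o$.

Root $\mathcal T$ at $o$, and let $\mathcal T_v$ be the subtree formed by a vertex $v$ and its descendants. Let $P_v$ be the orthogonal projection onto the coordinates indexed by the edges of $\mathcal T_v$ and by the pieces $\kappa$ with $\emptyset\ne\kappa\cap\mathcal T\subset\mathcal T_v$. For distinct vertices at the same depth, these sets of coordinates are disjoint. Since $|z-o|<R$, it follows that

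$$\#\{v:\ |P_v(z-o)|\ge1\}\le(2D_0+1)R^2\le33R^4.\tag{8}$$

The next lemma says that an estimate can go far beyond $v$ only if $z-o$ has a substantial component beyond $v$.

**Lemma 7.** *Suppose that $\operatorname{dist}(z,\mathcal X)<R$ and $|z'-z|\le\ell_i$. If a vertex $v\in[o,x_i(z')]$ satisfies $|p(v)-q_i(z')|\ge44\ell_i$, then $|P_v(z-o)|\ge\ell_i$.*

*Proof.* Write $\ell=\ell_i$, $x=x_i(z')$ and $\xi=(z'-o)^{(i)}$. Since $v$ is a candidate for $z'$,

$$\|\xi-(x-o)^{(i)}\|_1-\|\xi-(v-o)^{(i)}\|_1\le0.\tag{9}$$

We bound the left side from below coordinate by coordinate, using

$$|t\pm\ell|-|t|\ge\ell-2|t|\ge\frac\ell2-\frac{2t^2}{\ell}.\tag{10}$$

Suppose first that $i\ge1$, and fix $\theta$. Only pieces that meet $[v,x]$ contribute, and each meets this path in an interval. At most two of them contain $v$ or $x$, and each of these contributes at least $-\ell$.

Any other contributing piece avoids $v$. By connectedness, its intersection with $\mathcal T$ lies in $\mathcal T_v$ and misses $[o,v]$. The corresponding coordinate is therefore retained by $P_v$ and vanishes on $v-o$. The piece meets $[v,x]$ in an open interval with both ends on the boundary of its band, so this coordinate of $x-o$ is $0$ or $\pm\ell$.

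Let $N_\theta$ be the number of these coordinates that equal $\pm\ell$. Summing the increments of $\theta\cdot p$ along $[v,x]$ gives

$$|\theta\cdot(p(x)-p(v))|\le(N_\theta+2)\ell.$$

Now (9), (10) and (5) imply

$$\frac2\ell|P_v\xi|^2\ge\frac\ell2\,\mathbb E_\theta N_\theta-2\ell\ge\frac14|p(x)-p(v)|-3\ell\ge8\ell.$$

If $i=0$, the path $[v,x]$ has at least 44 edges. Applying (10) to each of them gives $2|P_v\xi|^2\ge22$.

In both cases $|P_v(z'-o)|\ge2\ell$, and the claim follows from $|z'-z|\le\ell$. ∎

We now record where consecutive scales disagree. For $1\le i\le n$, let $A_i$ be the set of $z\in H$ for which there exists $z'$ with

$$|z'-z|\le\ell_{i-1}/4,\qquad|q_{i-1}(z')-q_i(z)|>100\ell_i.\tag{11}$$

For $z\in A_i$, choose such a $z'$ and a shortest path from $x_i(z)$ to $x_{i-1}(z')$. Let $v_i(z)$ be the first vertex $v$ on this path with $|p(v)-q_i(z)|\ge44\ell_i$. Then

$$44\ell_i\le|p(v_i(z))-q_i(z)|\le45\ell_i,\qquad|p(v_i(z))-q_{i-1}(z')|\ge55\ell_i.\tag{12}$$

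Set also $A_0=H$ and $v_0(z)=x_0(z)$. For a vertex $a$ of $G_0$, define the $\Lambda$-invariant set

$$A_{i,a}=\{z\in A_i:\ v_i(z)\text{ lies above }a\}.$$

We call the pair $(i,a)$ *active* at $z$ if $\operatorname{dist}(z,A_{i,a})<\ell_i/4$.

**Lemma 8.** *If $\operatorname{dist}(z,\mathcal X)<R$, at most $50R^5$ pairs are active at $z$. If $z\in\mathcal X$ lies above $a$, the only active pair is $(0,a)$.*

*Proof.* Let $i\ge1$, and let $z'\in A_{i,a}$ satisfy $|z'-z|<\ell_i/4$. Let $z''$ be the point chosen for $z'$ in (11), so that $|z''-z|\le\frac34\ell_{i-1}$. The vertex $v=v_i(z')$ lies on $[x_i(z'),x_{i-1}(z'')]$. Since $\mathcal T$ is a tree, it lies on $[o,x_i(z')]$ or on $[o,x_{i-1}(z'')]$. By (12), Lemma 7 applies at scale $i$ or at scale $i-1$, and gives $|P_v(z-o)|\ge1$. By (8), there are at most $33R^4$ possibilities for $a$. There are none if $z=o$.

Now let $|z'-z|<1/4$, and suppose that $x=x_0(z')\ne o$. Let $e$ be the last edge of $[o,x]$. Comparing $x$ with its parent, which is also a candidate for $z'$, gives $|(z'-o)_e|\ge1/2$. Hence $|(z-o)_e|\ge1/4$. At most $16R^2$ edges have this property, none does if $z=o$, and $e$ determines $x$.

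The number of active pairs is thus at most $33nR^4+16R^2+1\le50R^5$. The second claim follows as well. ∎

### 3.3 Construction of the test map

We write $\|\cdot\|_{\mathrm{HS}}$ for the Hilbert–Schmidt norm.

**Proposition 9.** *There is a $\Lambda$-periodic Lipschitz map $F:H\to\mathbb R^J$ that equals $p$ on $\mathcal X$, vanishes where $\operatorname{dist}(\cdot,\mathcal X)\ge R$, and satisfies $\|\nabla F\|_{\mathrm{HS}}\le C\log J$ almost everywhere.*

*Proof.* List the pairs for which $A_{i,a}$ is nonempty as $(i_1,a_1),\dots,(i_K,a_K)$, with $i_1\ge\dots\ge i_K$. Put $m=\log(50R^5)$ and

$$\chi_k(z)=\Big(1-\frac{4\operatorname{dist}(z,A_{i_k,a_k})}{\ell_{i_k}}\Big)_+^m.$$

Define maps $Q_k$ recursively by

$$Q_{K+1}=0,\qquad Q_k=\chi_k\,p(a_k)+(1-\chi_k)Q_{k+1}.$$

They are Lipschitz, $\Lambda$-periodic and bounded by $\sqrt J$. By Lemma 8, $Q_1=p$ on $\mathcal X$.

Fix $z$ with $\operatorname{dist}(z,\mathcal X)<R$ at which all the $\chi_k$ are differentiable. At this point,

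$$\nabla Q_1=\sum_k\omega_k\,(p(a_k)-Q_{k+1})\otimes\nabla\chi_k,\qquad\omega_k=\prod_{k'<k}(1-\chi_{k'}).\tag{13}$$

Let $k_*$ be the first index with $z\in A_{i_k,a_k}$, and let $i_*=i_{k_*}$. Then $z\notin A_i$ for every $i>i_*$. Since $\chi_{k_*}(z)=1$, we have $\omega_k=0$ for $k>k_*$. Moreover, $\nabla\chi_k(z)=0$ whenever $\chi_k(z)\in\{0,1\}$. Only active indices $k<k_*$ therefore contribute to (13).

**Size of the increments.** Let $k\le k_*$ be active, and write $i=i_k\ge i_*$. Choose $z'\in A_{i,a_k}$ with $|z'-z|<\ell_i/4$. We have three bounds.

- By (12), or by definition when $i=0$, $|p(a_k)-q_i(z')|\le45\ell_i$.
- We have $|q_i(z')-q_i(z)|\le400\ell_i$. For $i<n$, both points are within $200\ell_i$ of $q_{i+1}(z)$, because $z\notin A_{i+1}$. For $i=n$, use $|p|\le\ell_n$.
- Since $z\notin A_j$ for $i_*<j\le i$, we have $|q_i(z)-q_{i_*}(z)|\le\sum_{j\le i}100\ell_j\le200\ell_i$.

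Therefore $|p(a_k)-q_{i_*}(z)|\le645\ell_{i_k}$. For $k<k_*$, the vector $Q_{k+1}(z)$ is a convex combination of the $p(a_{k'})$ with $k'$ active and $k<k'\le k_*$. These indices satisfy $i_{k'}\le i_k$. For active $k<k_*$, we conclude that

$$|p(a_k)-Q_{k+1}(z)|\le1290\,\ell_{i_k}.$$

**Summation.** Distinguishing the cases $\chi_k\ge e^{-m}$ and $\chi_k<e^{-m}$ gives

$$|\nabla\chi_k|\le\frac{4m}{\ell_{i_k}}\chi_k^{1-1/m}\le\frac{4em}{\ell_{i_k}}\big(\chi_k+e^{-m}\big).$$

We have $\sum_k\omega_k\chi_k\le1$, and at most $e^m$ indices are active by Lemma 8. Substituting in (13) yields

$$\|\nabla Q_1(z)\|_{\mathrm{HS}}\le10320\,e\,m\le C\log J.$$

Finally, set $F=(1-\operatorname{dist}(\cdot,\mathcal X)/R)_+\,Q_1$. The cutoff adds at most $\sqrt J/R\le1$ to the bound. ∎

### 3.4 Construction of the observables

**Lemma 10.** *For every $d\ge\dim H$, there are smooth functions $g_1,\dots,g_J$ on $\mathbb T^d$ with integral zero, a Lipschitz map $\Phi:\mathbb T^d\to\mathbb R^J$, and numbers $\alpha,\beta>0$ with $\alpha\beta\le C(\log J)^{3/2}$, such that for all $u\in\mathbb R^J$ and $g_u=\sum_ju_jg_j$,*

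$$\|g_u\|_*\le\alpha|u|,\qquad\int\Phi\,g_u=u,\qquad\|\nabla\Phi\|_{\mathrm{HS}}\le\beta\ \text{ a.e.}\tag{14}$$

*Proof.* It suffices to treat $d=\dim H$. For larger $d$, we multiply the $g_j$ by the uniform density in the additional variables.

**Passage to the torus.** Identify $H$ isometrically with $\mathbb R^d$. Since $\mathcal X$ is a finite union of cosets of $\Lambda$, the support of $F$ lies within bounded distance of the span of $\Lambda$. Choose a lattice in the orthogonal complement of this span, sparse enough that the corresponding translates of $F$ have disjoint supports. Replace $F$ by the sum of these translates. It is now periodic under a lattice $\Lambda'\supset\Lambda$ of full rank.

By perturbing a basis of $\Lambda'$, we find a linear map $L$ with $\|L\|,\|L^{-1}\|\le2$ and $L\Lambda'\subset\mathbb Q^d$. For a suitable $s>0$, the lattice $sL\Lambda'$ contains $2\pi\mathbb Z^d$. Hence $\widetilde F=F\circ(sL)^{-1}$ is defined on $\mathbb T^d$, and $\|\nabla\widetilde F\|_{\mathrm{HS}}\le Cs^{-1}\log J$.

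**Averaging over fibres.** For a vertex $v$ of $G$, choose $x_v\in\mathcal X$ above it. Let $\tau_v$ be the uniform probability on the finite set $sL(x_v+\Lambda')/2\pi\mathbb Z^d$. For a vertex $a$ of $G_0$, let $\tau_a$ be the average of the $\tau_v$ over the vertices $v$ above $a$. Then $\widetilde F=p(a)$ on the support of $\tau_a$.

If $v$ and $v'$ are adjacent, then by (6) the measure $\tau_{v'}$ is a translate of $\tau_v$ by a vector of length at most $2s\sqrt{n+1}$. Each edge of $G_0$ lifts to a perfect matching between two fibres of $G$. Consequently, for a 1-Lipschitz function $\varphi$, the function $h(a)=\int\varphi\,d\tau_a$ changes by at most $2s\sqrt{n+1}$ along each edge of $G_0$.

Define the signed measure

$$\nu_u=\sum_a\rho(a)\,(u\cdot p(a))\,\tau_a.$$

By Lemma 5, it has mass zero and satisfies

$$\int\varphi\,d\nu_u=\operatorname{Cov}_\rho(h,u\cdot p)\le8s\sqrt{n+1}\,|u|,\qquad\int\widetilde F\,d\nu_u=\Sigma u.$$

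**Smoothing.** Let $g_u$ be the convolution of $\nu_u$ with a fixed smooth probability density supported near zero. The first bound is preserved, so we take $\alpha=8s\sqrt{n+1}$. The second identity becomes $\int\widetilde Fg_u=\Sigma'u$ for some matrix $\Sigma'$. If the support of the density is small enough, then $\|(\Sigma')^{-1}\|\le2$. The map $\Phi=(\Sigma')^{-1}\widetilde F$ then satisfies (14) with $\beta=Cs^{-1}\log J$. ∎

We can now prove the main result.

**Theorem 11.** *There are universal constants $c,C>0$ with the following property. Let $J\ge2$, $d\ge\exp(J^C)$ and $V\in C^\infty(\mathbb T^d)$. Then there exist $f_1,\dots,f_J\in C^\infty(\mathbb T^d)$, linearly independent modulo constants, such that every $U\in C^\infty(\mathbb T^d)$ satisfies*

$$\mathbb E\,\sigma_{f_u}^2[U]\ge\frac{cJ}{(\log J)^3}\,\mathbb E\,\sigma_{f_u}^*\tag{15}$$

*and*

$$\mathbb P\Big(\sigma_{f_u}^2[U]\ge\frac{cJ}{(\log J)^3}\,\sigma_{f_u}^*\Big)\ge1-e^{-J}.\tag{16}$$

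*Proof.* Take $f_j=g_j/\mu$, with $g_j$ as in Lemma 10. These observables have mean zero under $\mu$, and they are linearly independent because $\int\Phi g_u=u$. By Lemma 2,

$$\sigma_{f_u}^*\le2\alpha^2|u|^2.\tag{17}$$

Fix $U$, and consider the matrix

$$\Gamma_{jk}=\int\nabla\Phi_j\cdot\nabla\Phi_k\,d\mu_U.$$

It is positive semidefinite with trace at most $\beta^2$. Let $\Pi$ be its spectral projection for the eigenvalues not exceeding $2\beta^2/J$. The rank $r$ of $\Pi$ is at least $J/2$.

The test function $\varphi=(\Pi u)\cdot\Phi$ satisfies

$$\int\varphi g_u=|\Pi u|^2,\qquad\int|\nabla\varphi|^2\,d\mu_U\le\frac{2\beta^2}{J}|\Pi u|^2.$$

The first inequality in (3) therefore gives

$$\sigma_{f_u}^2[U]\ge\frac{J}{\beta^2}|\Pi u|^2.\tag{18}$$

Taking expectations in (17) and (18) shows that the ratio of the means is at least $J/(4\alpha^2\beta^2)$. Since $\alpha^2\beta^2\le C(\log J)^3$, this proves (15).

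For (16), let $\delta=e^{-4}/8$. Markov's inequality gives

$$\mathbb P\big(|\Pi u|^2\le\delta|u|^2\big)\le\mathbb E\exp\Big(\frac{|u|^2}4-\frac{|\Pi u|^2}{4\delta}\Big)=\Big(\frac12+\frac1{2\delta}\Big)^{-r/2}2^{(J-r)/2}\le(8\delta)^{J/4}=e^{-J}.$$

Outside this event, (17) and (18) give $\sigma_{f_u}^2[U]\ge\delta J\sigma_{f_u}^*/(2\alpha^2\beta^2)$. ∎

**Remark 12.** Preparing many potentials in advance does not remove the loss. Consider any list of at most $e^{J/2}$ potentials, and suppose that the best one is selected after $f_u$ is revealed. By (16) and a union bound, the loss is still at least $cJ/(\log J)^3$ with probability at least $1-e^{-J/2}$.

## 4 Conclusions and perspectives

Optimizing over a Gaussian class costs a bounded factor for independent samples and for the one-dimensional dynamics. For the dynamics in unrestricted dimension, the largest cost is $J^{1-o(1)}$. This limitation applies to every smooth biasing potential, so no improvement of the optimization algorithm can remove it.

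Three questions remain open here. We have not determined whether a logarithmic factor is needed in (15). Our example requires a dimension exponential in a power of $J$, and it does not decide whether $\mathcal R$ is bounded in a fixed dimension $d\ge2$. Finally, our observables are concentrated near a specially built finite set. It would be useful to find conditions on the class, natural in molecular simulation, that guarantee a small cost.

## Appendix A. Auxiliary results on graphs

*Proof of Lemma 5.* Let $Y$ be uniform on the sphere of radius $\sqrt J$ in $\mathbb R^J$. It has mean zero and covariance $\mathrm{id}$. Partition the sphere into the Voronoi cells of a maximal $1/8$-separated set. The cells have positive measure and diameter at most $1/4$, and a volume comparison shows that there are at most $(17\sqrt J)^J$ of them.

Take the cells as vertices, with $\rho(a)=\mathbb P(Y\in a)$ and $p(a)=\mathbb E[Y\mid Y\in a]$. Join distinct cells when $|p(a)-p(b)|\le1$. The first item is clear. The second follows from the law of total variance, because $|Y-p(a)|\le1/4$ on the cell $a$.

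Write $a(y)$ for the cell containing $y$, and $d_S$ for the geodesic distance. Points at distance at most $1/2$ lie in equal or adjacent cells. Hence $G_0$ is connected, and $a(y)$ and $a(y')$ are at graph distance at most $1+2d_S(y,y')$.

If $h$ changes by at most $1$ along edges, then

$$\widetilde h(y)=\inf_{y'}\big(h(a(y'))+2d_S(y,y')\big)$$

is 2-Lipschitz and satisfies $0\le h(a(y))-\widetilde h(y)\le1$. The Laplacian on the sphere has spectral gap $(J-1)/J\ge1/2$, so $\operatorname{Var}\widetilde h(Y)\le8$. The standard deviation of $h$ is thus at most $\sqrt8+1/2\le4$. ∎

*Proof of Lemma 6.* Let $N_0$ be the number of vertices of $G_0$, and let $G'$ be a connected cover of $G_0$ with $N'$ vertices. Given edge labels $\lambda(e)\in\mathbb F_2^M$, form the graph on pairs $(v,y)$, with $y\in\mathbb F_2^M$, in which each edge $e=vv'$ joins $(v,y)$ to $(v',y+\lambda(e))$. Let $G'_\lambda$ be a connected component. It is a cover of $G'$.

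The *odd set* $O$ of a piecewise linear loop in $G'$ is its mod 2 homology class. Equivalently, it is the set of edges whose generic points are visited an odd number of times. If the loop is the projection of a loop in $G'_\lambda$, then

$$\sum_{e\in O}\lambda(e)=0.\tag{19}$$

Call a set of edges *short* if it is contained in a walk of length $D+2$. There are at most $N'(2N_0)^{D+2}$ short sets. Let $M$ be the least integer for which $2^M$ exceeds this bound. For any set of edges $S$, there is a labelling in $\mathbb F_2^M$ that vanishes outside $S$ and has nonzero sum on every nonempty short subset of $S$. Indeed, by a union bound, independent uniform labels on $S$ have this property with positive probability. We call such a labelling *adapted* to $S$.

**First item.** Take $\lambda$ adapted to the set of all edges. A cycle of length at most $D$ in $G'_\lambda$ projects to a closed walk without backtracking. The odd set of this walk is short, hence empty by (19). The edges of the walk contain a cycle of $G'$, and each is used at least twice. Thus the girth of $G'_\lambda$ either exceeds $D$ or is at least twice that of $G'$.

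This operation at most doubles $\log N'$, up to an additive term $CD\log N_0$. Starting from $G_0$ and performing it $\lceil\log_2D\rceil$ times, we obtain a cover with girth greater than $D$ and $\log N'\le CD^2\log N_0$. From now on, $G'$ denotes this cover.

**Second item.** For each nonempty band $B$ of $G'$, let $S_B$ be the set of closed edges not contained in $B$, and choose $\lambda_B$ adapted to $S_B$. Put $\lambda=(\lambda_B)_B$ and $G=G'_\lambda$. Since $|\theta\cdot p|\le J$, there are at most $n|\Theta|(J+2)$ nonempty bands. Hence $G$ has at most $\exp(J^C)$ vertices. Being a cover of $G'$, it also has girth greater than $D$.

Suppose that an arc of length at most $D$ in $G$ has both endpoints in a piece above $B$, but leaves that piece. It then leaves the band. Close it into a loop with an arc inside the piece, and project to $G'$. The first arc projects injectively to an arc $\gamma$, by the girth bound. The second projects to a path $\gamma'$ whose image is a compact subset of $B$. Let $O$ be the odd set of the projected loop.

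Each edge of $S_B$ contains an interval missed by $\gamma'$. It can therefore belong to $O$ only if $\gamma$ meets its interior, so $O\cap S_B$ is short.

On the other hand, $\gamma$ passes through a point outside $B$. Nearby points of $\gamma$ lie on an edge of $S_B$ and are visited exactly once by the loop, so $O\cap S_B$ is nonempty. Hence $\sum_{e\in O}\lambda_B(e)\ne0$, which contradicts (19). ∎
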